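# A Short Proof of the Optimality in General Sense among Basic Policies for Odd-Block Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** In [3] (1995), M. F. Chen and D. H. Huang studied the search for the maximum of a unimodal function when each step consists of $2i-1$ tests ($i\ge2$) and the number of steps is not known beforehand. They found a policy that is optimal in the general sense among the basic policies. This note gives a short, self-contained proof of their theorem, stated below as Theorem (1.7). We show that a basic policy at least as accurate as theirs must shrink the interval according to an exact linear recurrence, as long as no tie occurs.

## 1. Background and Main Result

This section fixes the search model, recalls the earlier work and ends with the theorem. An integer $i\ge2$ is fixed throughout.

**(1.1) Definition.** A function $f$ on $[0,1]$ is *unimodal* if, for some point $c_f$, it increases strictly on $[0,c_f]$ and decreases strictly on $[c_f,1]$. A *policy* $\mathscr P$ for the odd-block search tests $f$ at $2i-1$ points in each step. These points are determined by the points and values of the earlier steps.

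Let $c_f(\mathscr P,n)$ be a point with the largest value among those tested in the first $n$ steps. If it is unique, we call it the *retained point*. The *remaining interval*, which contains $c_f$, is then bounded by its two neighbours among $0$, $1$ and the tested points. If there are two best points, we speak of a *tie*. The remaining interval then lies between them and, as in [3], the policy starts afresh on it.

For a prescribed number of steps, the minimax problem was solved by Kiefer [5] for one test per step and by Avriel and Wilde [1] for blocks of tests. In our setting, the least worst-case error after $n$ steps is $1/F_{n+1}$ (Hong's result, see [3, Theorem (1.11)]), where
$$F_0=F_1=1,\qquad F_n=i(F_{n-1}+F_{n-2}),\quad n\ge2. \tag{1.2}$$
This explains the weights in the next definition, which compares a policy with all these optima at once.

**(1.3) Definition** (see [3]). The *accuracy of $\mathscr P$ at step $n$* and the *accuracy of $\mathscr P$* are
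$$\delta(\mathscr P,n)=\sup_{f\text{ unimodal}}|c_f-c_f(\mathscr P,n)|,\qquad \delta(\mathscr P)=\sup_{n\ge1}F_{n+1}\,\delta(\mathscr P,n).$$
A policy is *optimal in the general sense* within a class if it minimizes $\delta(\mathscr P)$ over that class.

**(1.4) Definition** (see [3]). Let $\alpha,\beta>0$. An *$[\alpha,\beta]$-partition* cuts an interval into consecutive cells of lengths $\alpha,\beta,\alpha,\beta,\dots$. A policy is *basic* if, at each step $n$, the new tests and the retained point (if any) form the dividing points of an $[\alpha_n,\beta_n]$-partition of the current interval.

The numbers $\alpha_n,\beta_n$ may depend on the earlier results, and either may be the larger. The first partition has $2i$ cells. In the absence of ties, each later one has $2i+1$ cells and so reads the same from both ends.

Let $\omega$ be the positive root of
$$i(\omega+\omega^2)=1. \tag{1.5}$$
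The choice $\alpha_n=\omega^n$, $\beta_n=\omega^{n+1}$ is the block analogue of the golden section search; see Avriel and Wilde [2] and, for its optimality at infinity, Hong [4]. Chen and Huang discovered that its accuracy improves when the first step is altered.

**(1.6) Definition** ([3]). The policy $\mathscr H$ uses
$$\alpha_1=\begin{cases}(i+1)\omega/(2i),& i\text{ odd},\\ \omega/2+\omega^2,& i\text{ even},\end{cases}\qquad \beta_1=\frac1i-\alpha_1,$$
and $\alpha_n=\omega^n$, $\beta_n=\omega^{n+1}$ for $n\ge2$.

Our aim is the following result, which is Theorem (1.15) of [3] together with the value of the optimum.

**(1.7) Theorem** (Chen and Huang). *Let $i\ge2$. Every basic policy $\mathscr P$ with $2i-1$ tests per step satisfies*
$$\delta(\mathscr P)\ge\delta(\mathscr H)=F_4\omega^3.$$

The proof in [3], the only earlier one known to us, sorts the possible second partitions into infinitely many ranges by means of two Fibonacci-type sequences. It excludes these ranges using explicit formulas for the accuracies, a theorem on optimality at infinity built on Hong's lemmas, and several polynomial inequalities in $i$.

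We keep two ideas from [3]: to look at the position of the retained point in the next partition, and to compare $F_4\omega^3$ with $\lim F_{n+1}\omega^n$. Inequality (3.5) below is a scalar form of Hong's matrix inequality, quoted in [3, (4.16)]. The new ingredient is a two-sided estimate, valid at all steps, which forces the retained point into an outermost position from the third step on. No cited result is used in the proofs.

Section 2 solves the recurrence (1.2). Section 3 bounds the accuracy of $\mathscr H$, derives the relations obeyed by basic policies and explains the plan. The two-sided estimate is proved in Section 4, and Theorem (1.7) in Section 5.

## 2. Properties of the $F$-sequence

Put $p=i\omega$ and $q=i\omega^2$. By (1.5),
$$p+q=1,\qquad q=p\omega,\qquad p=\frac1{1+\omega},\qquad (i+1)\omega=p+\omega=1+p\omega^2. \tag{2.1}$$
Write $r_n=F_{n+1}\omega^n$, so that the constant in Theorem (1.7) is $r_3$.

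**(2.2) Lemma** (cf. [3, Lemma (3.1)]). *The sequence $r_n$ has a limit $L>1$, and $r_n\le r_3$ for all $n\ge2$. Moreover,*
$$1+q<r_3<(1+q^3)L.$$

*Proof.* Since $\omega+\omega^2\le1/2$, we have $\omega<2/5$ and so $p>5/7$. By (1.2), $r_0=1$, $r_1=2p$ and $r_n=pr_{n-1}+qr_{n-2}$. The characteristic roots are $1$ and $-q$, whence
$$r_n=L-(L-1)(-q)^n,\qquad L=\frac{2p+q}{1+q}>1.$$
Thus $r_n\to L$, and for $n\ge2$ we have $r_n\le r_3=L+(L-1)q^3<(1+q^3)L$. Finally, $r_3\ge r_2=2p^2+q>1+q$. ∎

## 3. The Accuracy of $\mathscr H$ and of Basic Policies. The Plan of the Proof

**(3.1) Lemma** (cf. [3, Lemma (3.3)]). *$\mathscr H$ is a well-defined basic policy, and $\delta(\mathscr H)\le r_3$.*

*Proof.* Let $n\ge1$. An $[\omega^{n+1},\omega^{n+2}]$-partition with $2i+1$ cells consists of an end cell of length $\omega^{n+1}$ and $2i$ further cells of total length $\omega^n$. It therefore fits the interval left by step $n$, whose length is $\omega^n+\omega^{n+1}$.

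For $n\ge2$, the retained point is its first or last dividing point. For $n=1$, the identity $\omega^2+\omega^3=\omega/i$ shows that $\alpha_1$ is the total length of the first $i+1$ cells, so the retained point is an end of the middle cell. Hence $\mathscr H$ is basic, $\alpha_1\le\omega$, and $0<\alpha_1-\beta_1\le\omega^2$. It follows that
$$F_2\,\delta(\mathscr H,1)\le2i\alpha_1=1+i(\alpha_1-\beta_1)\le1+q<r_3.$$

The error at any step is at most the length of the longest cell, so $\delta(\mathscr H,n)\le\omega^n$. Ties do not affect this bound, by induction on $n$: a tie at step $m<n$ restarts $\mathscr H$ on an interval of length at most $\omega^m$. Therefore $F_{n+1}\delta(\mathscr H,n)\le r_n\le r_3$ for $n\ge2$. ∎

From now on, $\mathscr P$ is an arbitrary basic policy, acting on one fixed unimodal function $f$ for which no tie ever occurs. Such a function exists: take $f(t)=-|t-z|$, where $z$ is a point tested at the first step. Let $\alpha_n,\beta_n$ be the cell lengths used for this $f$. The interval left by step $n$ consists of the two cells adjacent to the retained point. We denote its length and its normalized length by
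$$\Delta_n=\alpha_n+\beta_n,\qquad x_n=\frac{i\Delta_n}{\omega^{n-1}},\qquad n\ge1.$$
The first partition has $2i$ cells, so $x_1=1$.

**(3.2) Lemma.** *For every $n\ge1$,*
$$\max\{\alpha_n,\beta_n\}\le\delta(\mathscr P,n), \tag{3.3}$$
$$x_n=px_{n+1}+q\,\frac{\alpha_{n+1}}{\omega^{n+1}}, \tag{3.4}$$
$$x_n\le px_{n+1}+qx_{n+2}. \tag{3.5}$$
*Whenever (3.5) is strict, we also have*
$$x_n+\omega^2x_{n+2}\le(1+p\omega^2)\,x_{n+1}. \tag{3.6}$$

*Proof.* a) Let $y$ be an interior point of either cell adjacent to the point retained after step $n$. Assign to $y$ a value larger than all the values observed so far. The data then increase strictly up to $y$ and decrease strictly after it, so they extend to a piecewise linear unimodal function $g$ with $c_g=y$. The first $n$ steps are the same for $g$ as for $f$. Hence $|y-c_f(\mathscr P,n)|\le\delta(\mathscr P,n)$, and the supremum over $y$ gives (3.3).

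b) Adding up the $2i+1$ cells of step $n+1$ gives $\Delta_n=i\Delta_{n+1}+\alpha_{n+1}$. Multiplied by $i/\omega^{n-1}$, this is (3.4). It also yields
$$\beta_{n+1}=(i+1)\Delta_{n+1}-\Delta_n,\qquad \alpha_{n+2}=\Delta_{n+1}-i\Delta_{n+2}.$$

c) The point retained after step $n+1$ is a dividing point at step $n+2$. So the old cell of length $\beta_{n+1}$ is a union of new cells, starting from one end of the remaining interval. Their lengths are $\alpha_{n+2},\beta_{n+2},\dots$. There is at least one of them, so $\beta_{n+1}\ge\alpha_{n+2}$. By b), this says
$$\Delta_n\le i\Delta_{n+1}+i\Delta_{n+2}.$$
If the inequality is strict, there are at least two of them, so $\beta_{n+1}\ge\Delta_{n+2}$. By b), this says
$$\Delta_n+\Delta_{n+2}\le(i+1)\Delta_{n+1}.$$
Multiplying both displays by $i/\omega^{n-1}$ and using (2.1), we obtain (3.5) and (3.6). ∎

The plan is now easy to describe. Since $p<1$, inequality (3.6) cannot hold when $x_n,x_{n+1},x_{n+2}$ are nearly equal. We shall see that $\delta(\mathscr P)\le r_3$ confines the whole sequence to a short interval. Then (3.5) is an exact recurrence, and its only bounded solutions are constant.

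## 4. An Estimate from the Behavior at Infinity

**(4.1) Lemma.** *Suppose that $\delta(\mathscr P)\le r_3$, and put $\gamma=1+q^3$. Then*
$$\gamma-q^2\omega\le x_n\le\gamma,\qquad n\ge1.$$

*Proof.* a) By (3.3) and the hypothesis, both $\alpha_n/\omega^n$ and $\beta_n/\omega^n$ are at most $r_3/r_n$, which tends to $r_3/L$. In particular, $M=\limsup x_n$ is finite. Taking upper limits in (3.4) gives $M\le pM+qr_3/L$. Hence $M\le r_3/L<\gamma$ by Lemma (2.2).

By (3.5), the sequence $\max\{x_n,x_{n+1}\}$ is nondecreasing. Its limit is $M$, so $x_n\le M<\gamma$ for every $n$.

b) Put $e_n=\gamma-x_n>0$. Then $e_1=q^3$, and (3.5) reads
$$e_n\ge pe_{n+1}+qe_{n+2}.$$
In particular, $e_2\le e_1/p$. Adding $qe_{n+1}$ to both sides shows that $e_n+qe_{n+1}$ is nonincreasing. Therefore
$$e_n\le e_n+qe_{n+1}\le e_1+qe_2\le\Big(1+\frac qp\Big)e_1=\frac{q^3}{p}=q^2\omega.\qquad ∎$$

## 5. Proof of Theorem (1.7)

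Let $\mathscr P$ be a basic policy with $\delta(\mathscr P)\le r_3$. We show that $\delta(\mathscr P)=r_3$.

Suppose that (3.5) is strict for some $n$. Then (3.6) and Lemma (4.1) give
$$(1+\omega^2)(\gamma-q^2\omega)\le(1+p\omega^2)\gamma,$$
that is, $q\omega^2\gamma\le(1+\omega^2)q^2\omega$. By (2.1), this means
$$\gamma\le(1+\omega^2)\frac q\omega=\frac{1+\omega^2}{1+\omega}<1,$$
which contradicts $\gamma=1+q^3$.

Thus (3.5) is an equality for all $n\ge1$, and we may write it as
$$x_{n+2}-x_{n+1}=-\frac1q\,(x_{n+1}-x_n).$$
Since $0<q<1$ and $(x_n)$ is bounded, all these differences vanish. Hence $x_n=x_1=1$ for every $n$, and (3.4) gives $\alpha_n=\omega^n$ for $n\ge2$. By (3.3),
$$\delta(\mathscr P)\ge F_4\,\delta(\mathscr P,3)\ge F_4\alpha_3=F_4\omega^3=r_3.$$

So no basic policy has accuracy less than $r_3$. By Lemma (3.1), $\mathscr H$ is basic and has accuracy at most $r_3$. Hence $\delta(\mathscr H)=r_3$, and the theorem is proved. ∎

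**(5.1) Remark.** The argument applies to every $f$ for which no tie occurs. For each such $f$, every optimal basic policy therefore uses the same cell lengths $\alpha_n=\omega^n$, $\beta_n=\omega^{n+1}$ as $\mathscr H$ at all steps $n\ge2$.
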